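\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\OO}{\Omega_{\mathrm{O}}}
\newcommand{\sgn}{\operatorname{sgn}}
\allowdisplaybreaks

\begin{document}

\title{Best obstacles and worst forces\\ for the torsional response of partially hinged plates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a worst-case problem, posed by Berchio, Feo and Grimaldi, in which obstacles are chosen so as to minimize the gap between the long edges of a partially hinged plate. Its value was known for a restricted family of odd point loads and obstacles at opposite levels. We compute it for all measures of norm at most one, with unequal levels and non-symmetric competing obstacles allowed, on every symmetric obstacle region containing the long edges. Horizontal guides and an explicit pair of point loads form a saddle point. Whenever a gain is possible, every best obstacle is a horizontal guide near midspan. We also determine all the worst forces for the plate without obstacles, among measures and in each $L^p$ with $1<p\le\infty$. This proves conjectures of Antunes and Gazzola and of Berchio, Buoso, Gazzola and Zucco.
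\end{abstract}

\section{Introduction}

A rectangular plate $\Omega=(0,\pi)\times(-l,l)$ with hinged short edges and free long edges is a standard model for the deck of a bridge, see \cite{FeGa}. Its torsional response to a load is measured by the \emph{gap function}, the difference between the displacements of the two long edges \cite{BBG,BBGZ}. Berchio, Feo and Grimaldi \cite{BFG} proposed to reduce the gap by inserting an upper obstacle, at height at least $\gamma_+>0$, and a lower one, at height at most $-\gamma_-<0$. They maximize the gap over all measures of norm at most one and then minimize over the obstacles. They prove that the resulting value $\G^\infty$ is attained in suitable H\"older classes of obstacles.

An explicit value is found in \cite[Theorems 4.10, 4.11 and Corollary 4.12]{BFG} for a reduced problem. There $\gamma_+=\gamma_-=\gamma$, the two obstacles are opposite to each other and even in $y$, and the only forces allowed are
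\begin{equation}\label{T}
T_{\xi,\eta}:=\frac{\delta_{(\xi,\eta)}-\delta_{(\xi,-\eta)}}{2},
\end{equation}
with $(\xi,\eta)$ in a proper subset $\tilde\Omega$ of $\overline\Omega$. For obstacles placed on the long edges, the reduced problem has value $2\min\{\gamma,M\}$, where
\begin{equation}\label{M}
M=\frac{2}{\pi(1-\sigma)}\sum_{m\text{ odd}}\frac{\sinh^2(ml)}{m^3\left[(3+\sigma)\sinh(ml)\cosh(ml)+(1-\sigma)ml\right]}
\end{equation}
and $\sigma$ is the Poisson ratio. The set $\tilde\Omega$ appears because the worst force was not known even in the absence of obstacles. On numerical grounds, Antunes and Gazzola \cite[Conjecture 5]{AG} conjectured that the worst among the $T_{\xi,\eta}$ are $T_{\pi/2,\pm l}$, and Berchio and Falocchi \cite[Theorem 2.3]{BF1} proved this for $(\xi,\eta)\in\tilde\Omega$. For loads on the long edges, Berchio, Buoso, Gazzola and Zucco reduced the question to an inequality for a trigonometric series, which they left as a conjecture \cite[Section 5, (18)]{BBGZ}.

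In this paper we remove the restrictions on the forces and on the obstacles. Our main result, Theorem \ref{main}, states that
\begin{equation}\label{value}
\G^\infty=\min\{\gamma_++\gamma_-,\,2M\}
\end{equation}
for the original problem. It holds for all $l>0$, $\sigma\in(0,1)$ and $\gamma_\pm>0$, whenever the region carrying the obstacles is symmetric about the midline and contains the long edges. The long edges may also be replaced by an explicit neighborhood of their midpoints. Constant obstacles are always optimal, and we give an explicit worst force for them. If $\gamma_++\gamma_-<2M$, every optimal obstacle is constant on the long edges near midspan (Theorem \ref{flat}). For the remaining symmetric regions we do not compute $\G^\infty$. There the right-hand side of \eqref{value} is a lower bound and, for $\gamma_+=\gamma_-$, we find the exact level below which obstacles reduce the worst gap (Theorem \ref{useful}).

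Along the way we prove the two conjectures above and classify the worst measures for the plate without obstacles. We also find the worst force in $L^p(\Omega)$, $1<p\le\infty$, which is unique up to sign. For $p=\infty$ it is $\sgn y$, the candidate proposed in \cite{AG}, see also \cite[Section 5]{Fa}.

Knowing the worst force for the free plate is not enough to obtain \eqref{value}. Contact couples the even and odd parts of the displacement, so that obstacles can increase the worst gap and odd forces can fail to be the worst ones (Proposition \ref{examples}). Our upper bound comes from a sharp Sobolev inequality for odd functions. The lower bound comes from a positivity property: if the plate is pinned at the midpoint of one long edge and lifted at the midpoint of the other, then no point moves down.

The paper is organized as follows. Section \ref{setting} contains the variational setting and some properties of the solutions corresponding to point loads on the long edges. Section \ref{free} deals with the plate without obstacles. In Section \ref{obst} we prove \eqref{value} and study the best obstacles.

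\section{The obstacle problem for partially hinged plates}\label{setting}

Throughout the paper $l>0$ and $\sigma\in(0,1)$ are arbitrary. We write
\[
L_\pm:=[0,\pi]\times\{\pm l\},\qquad P_\pm:=(\pi/2,\pm l),\qquad a:=3+\sigma,\qquad b:=1-\sigma .
\]
The space $H^2_*(\Omega):=\{u\in H^2(\Omega): u=0\text{ on }\{0,\pi\}\times(-l,l)\}$ embeds in $C^0(\overline\Omega)$. It is a Hilbert space with the scalar product
\[
(u,v):=\int_\Omega\big[u_{xx}v_{xx}+u_{yy}v_{yy}+\sigma(u_{xx}v_{yy}+u_{yy}v_{xx})+2(1-\sigma)u_{xy}v_{xy}\big]\,dxdy,
\]
whose norm $\|\cdot\|$ is equivalent to the $H^2$ norm, see \cite[Lemma 4.1]{FeGa}. The integrand of $\|u\|^2$ is pointwise nonnegative. For functions, forces and sets, the words \emph{even}, \emph{odd} and \emph{symmetric} refer to the reflection $y\mapsto-y$. The even and odd parts $u^e,u^o$ of $u\in H^2_*(\Omega)$ satisfy $(u^e,u^o)=0$.

Let $\F$ be the closed unit ball of $(C^0(\overline\Omega))'$, that is, the set of signed measures on $\overline\Omega$ of total variation at most one. Without obstacles, the displacement produced by a force $f$ is the solution $u_f\in H^2_*(\Omega)$ of
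\begin{equation}\label{lin}
(u_f,\phi)=\langle f,\phi\rangle\qquad\forall\phi\in H^2_*(\Omega).
\end{equation}

Now fix $\gamma_\pm>0$ and a nonempty closed set $\OO\subseteq\overline\Omega$. Put $\Gamma:=\gamma_++\gamma_-$ and
\[
\mathcal O:=\big\{\psi=(\psi_-,\psi_+)\in C^0(\OO)^2:\ \psi_-\le-\gamma_-,\ \psi_+\ge\gamma_+\big\}.
\]
The constant pair $\psi^*:=(-\gamma_-,\gamma_+)$ describes \emph{horizontal guides}. We call $\psi\in\mathcal O$ \emph{symmetric} if $\OO$ is symmetric and $\psi_\pm$ are even. For $\psi\in\mathcal O$ let
\[
K_\psi:=\{v\in H^2_*(\Omega):\ \psi_-\le v\le\psi_+\text{ in }\OO\}.
\]
The displacement of the constrained plate is the unique $u=u_{f,\psi}\in K_\psi$ such that
\begin{equation}\label{vi}
(u,\varphi-u)\ge\langle f,\varphi-u\rangle\qquad\forall\varphi\in K_\psi .
\end{equation}
By uniqueness,
\begin{equation}\label{same}
u_f\in K_\psi\quad\Longrightarrow\quad u_{f,\psi}=u_f .
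\end{equation}
The \emph{maximal gap} is
\[
\G^\infty_{f,\psi}:=\max_{x\in[0,\pi]}|u_{f,\psi}(x,l)-u_{f,\psi}(x,-l)|,
\]
and $\G_f^\infty$ denotes the same quantity for $u_f$. The problem of \cite[Section 4]{BFG} is to find
\begin{equation}\label{minmax}
\G^\infty:=\inf_{\psi\in\Psi}\G^\infty_\psi,\qquad\text{where}\quad\G^\infty_\psi:=\max_{f\in\F}\G^\infty_{f,\psi}.
\end{equation}
The maximum is attained for every $\psi\in\mathcal O$, by \cite[Theorem 4.1]{BFG}. We allow $\Psi$ to be \emph{any subset of $\mathcal O$ containing $\psi^*$}. This covers $\mathcal O$ itself and the H\"older classes of \cite[Theorem 4.3]{BFG}.

\subsection{Some auxiliary functions}

For $z>0$ and $k\in[0,1]$ we set
\[
A(z):=a\coth z+\frac{bz}{\sinh^2z},\qquad B(z):=a\tanh z-\frac{bz}{\cosh^2z},\qquad h(z):=\frac1{z^2A(z)},
\]
\[
R(k,z):=\Big(1-\frac b2\,z\partial_z\Big)\frac{\sinh(kz)}{\sinh z}.
\]

\begin{lem}\label{elem}
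On $(0,+\infty)$ the following hold.
\begin{itemize}
\item[(i)] $A$ is positive and strictly decreasing, while $B$ and $zA$ are positive and increasing.
\item[(ii)] $\omega:=A/B-1$ is positive and $z\omega$ is decreasing.
\item[(iii)] For $k\in[0,1]$, $R(k,\cdot)$ is nonincreasing and $0\le R(k,\cdot)\le k$.
\item[(iv)] For $k\in(0,1]$, $h\,R(k,\cdot)$ is strictly convex.
\end{itemize}
\end{lem}

\begin{proof}
Let $c:=z\coth z$ and $w:=z^2/\sinh^2z$. The function $w$ is decreasing, and
\[
zc'=c-w,\qquad zw'=-2w(c-1),\qquad 1\le c\le1+z,\qquad w\le\frac1{1+z^2/3}.
\]

(i) Both terms of $A=a\coth z+bw/z$ are positive and strictly decreasing. Next, $B(0^+)=0$ and $B'=(a-b+2bz\tanh z)/\cosh^2z>0$. Since $a>2b$, the function $r:=zA=ac+bw$ satisfies
\[
zr'=a(c-w)-2bw(c-1)\ge(a-2b)(c-1)>0 .
\]

(ii) A direct computation gives
\[
z\omega(z)=\frac wz+\frac{2b\,w\coth z}{a-bz/(\sinh z\cosh z)} .
\]
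The last denominator is positive and increasing, so both terms are positive and decreasing.

(iii) The product formula for $\sinh$ gives
\[
\frac{\sinh(kz)}{\sinh z}=k\prod_{n=1}^{\infty}\Big(k^2+\frac{1-k^2}{1+z^2/(n\pi)^2}\Big).
\]
Each factor is a completely monotone function of $z^2$, and this property is preserved by products and pointwise limits. By Bernstein's theorem (see \cite[Chapter 1]{SSV}), the left-hand side equals $\int e^{-z^2\tau}d\nu_k(\tau)$ for a nonnegative measure $\nu_k$ on $[0,+\infty)$ of mass $k$. Hence
\begin{equation}\label{Rrep}
R(k,z)=\int X_\tau(z)\,d\nu_k(\tau),\qquad X_\tau(z):=(1+bz^2\tau)e^{-z^2\tau}.
\end{equation}
With $s:=z^2\tau$ we have $zX_\tau'=-2s(\sigma+bs)e^{-s}\le0$. Thus $0<X_\tau\le1$, and (iii) follows.

(iv) We have $z^2c''=2w(c-1)$ and $z^2w''=4w(c-1)^2-2w(1-w)$. Moreover, $w(c-1)\le z/(1+z^2/3)\le\sqrt3/2$. Therefore
\[
z^2r''\le2w(c-1)\big[a+2b(c-1)\big]\le\sqrt3\,ac\le\sqrt3\,r .
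\]
Since $h=1/(zr)$ and $r'>0$, we obtain $zh'\le-h$ and
\[
\frac{z^2h''}{h}=2+2\,\frac{zr'}r+2\Big(\frac{zr'}r\Big)^2-\frac{z^2r''}{r}\ge2-\sqrt3>\frac14 .
\]
As $X_\tau'\le0$, it follows that
\[
\frac{z^2(hX_\tau)''}{h}\ge\frac{X_\tau}4-2zX_\tau'+z^2X_\tau''
=e^{-s}\Big[\frac{1+bs}{4}+\sigma(2s+4s^2)+b(4s^3-2s^2)\Big].
\]
This is positive, because $4s^3-2s^2\ge-2/27$ for $s\ge0$. So each $hX_\tau$ is strictly convex, and (iv) follows from \eqref{Rrep}.
\end{proof}

\subsection{Point loads on the long edges}

For $m\ge1$ let
\[
o_m:=\frac{2}{\pi b\,m^3A(ml)},\qquad e_m:=\frac{2}{\pi b\,m^3B(ml)} .
\]
By \eqref{M} and Lemma \ref{elem}(ii),
\begin{equation}\label{MN}
M=\sum_{m\text{ odd}}o_m\ <\ \sum_{m\text{ odd}}e_m=:N .
\end{equation}
Writing $z=ml$, $S=\sinh z$ and $C=\cosh z$, we also define
\begin{align*}
Y_m(y)&:=\frac{(2S+bzC)\sinh(my)-bS\,my\cosh(my)}{2S^2},\\
Z_m(y)&:=\frac{(2C+bzS)\cosh(my)-bC\,my\sinh(my)}{2C^2}.
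\end{align*}
These functions are obtained by applying $1-\frac b2z\partial_z$ to $\sinh(kz)/S$ and $\cosh(kz)/C$, at fixed $k=y/l$. Since
\[
\frac{\cosh(kz)}{C}\pm\frac{\sinh(kz)}{S}=2\,\frac{\sinh((1\pm k)z)}{\sinh(2z)},
\]
we have
\begin{equation}\label{YZ}
Y_m(y)=R\Big(\frac yl,ml\Big)\quad(0\le y\le l),\qquad
Z_m(y)\pm Y_m(y)=2R\Big(\frac{l\pm y}{2l},2ml\Big)\quad(|y|\le l).
\end{equation}
In particular $|Y_m|\le Z_m\le1$ on $[-l,l]$, by Lemma \ref{elem}(iii). Also, $Y_m(l)=Z_m(l)=1$.

Let $v_\xi$ be the solution of \eqref{lin} with $f=T_{\xi,l}$, and let $V:=v_{\pi/2}$. Let $W$ be the solution with $f=(\delta_{P_+}+\delta_{P_-})/2$. The following expansions are special cases of that of the Green function in \cite[Theorem 2.1]{BF2}, see also \cite[Proposition 5.1]{BBGZ}. We derive them in the form needed here.

\begin{prop}\label{series}
With uniform convergence in $\overline\Omega$,
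\[
v_\xi(x,y)=\sum_{m\ge1}o_mY_m(y)\sin(m\xi)\sin(mx),\qquad
W(x,y)=\sum_{m\ge1}e_mZ_m(y)\sin\frac{m\pi}2\,\sin(mx).
\]
In particular $V(P_\pm)=\pm M$, $W(P_\pm)=N$ and $\|V\|^2=M$.
\end{prop}

\begin{proof}
If $u=\sum u_m(y)\sin(mx)\in H^2_*(\Omega)$ and $g\in H^2(-l,l)$, then $(u,g(y)\sin(mx))=\frac\pi2Q_m(u_m,g)$, with the positive definite form
\[
Q_m(Y,g):=\int_{-l}^l\big[Y''g''+m^4Yg-\sigma m^2(Yg''+Y''g)+2bm^2Y'g'\big]\,dy .
\]
If $(\partial_y^2-m^2)^2Y=0$, integration by parts gives
\[
Q_m(Y,g)=\Big[(Y''-\sigma m^2Y)g'-\big((Y''-m^2Y)'-bm^2Y'\big)g\Big]_{-l}^{l}.
\]
Now
\begin{align*}
Y_m''-m^2Y_m&=-bm^2\frac{\sinh(my)}S,& Y_m'(l)&=m\,\frac{(2-b)SC+bz}{2S^2},\\
Z_m''-m^2Z_m&=-bm^2\frac{\cosh(my)}C,& Z_m'(l)&=m\,\frac{(2-b)SC-bz}{2C^2}.
\end{align*}
So the terms containing $g'$ vanish and, since $4-b=a$,
\[
Q_m(Y_m,g)=\frac{bm^3A(ml)}2\big(g(l)-g(-l)\big),\qquad Q_m(Z_m,g)=\frac{bm^3B(ml)}2\big(g(l)+g(-l)\big).
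\]
Testing \eqref{lin} with $g(y)\sin(mx)$ now identifies the Fourier coefficients of $v_\xi$ and $W$. The series converge uniformly because $m^3o_m$ and $m^3e_m$ are bounded. Finally, $\|V\|^2=\langle T_{\pi/2,l},V\rangle=M$.
\end{proof}

\section{The worst-case problem without obstacles}\label{free}

\subsection{Worst forces among measures}

We define on $\overline\Omega$ the function
\begin{equation}\label{Phi}
\Phi(x,y):=\frac2{\pi b}\sum_{m\ge1}\frac{\sin^2(mx)}{m^3A(m|y|)}\quad\text{if }y\ne0,\qquad\Phi(x,0):=0 .
\end{equation}

\begin{thm}\label{sobolev}
We have $\Phi(P_\pm)=M$ and $\Phi<M$ in $\overline\Omega\setminus\{P_+,P_-\}$. Every odd $u\in H^2_*(\Omega)$ satisfies
\begin{equation}\label{pointwise}
u(P)^2\le\Phi(P)\,\|u\|^2\qquad\forall P\in\overline\Omega ,
\end{equation}
and therefore
\begin{equation}\label{sharp}
\|u\|_\infty^2\le M\,\|u\|^2 .
\end{equation}
Equality holds in \eqref{sharp} if and only if $u$ is a multiple of $V$.
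\end{thm}

The inequality $\Phi(x,l)<\Phi(\pi/2,l)$ for $x\ne\pi/2$ is the one conjectured in \cite[(18)]{BBGZ}. Before proving the theorem we study the kernels
\[
H_y(t):=\sum_{m\ge1}o_mY_m(y)\cos(mt),
\]
in terms of which
\begin{equation}\label{vH}
v_\xi(x,y)=\tfrac12\big[H_y(x-\xi)-H_y(x+\xi)\big].
\end{equation}

\begin{prop}\label{kernel}
For each $y\in(0,l]$, $H_y$ is strictly decreasing in $[0,\pi]$. Consequently $v_\xi>0$ in $(0,\pi)\times(0,l]$ for all $\xi\in(0,\pi)$.
\end{prop}

\begin{proof}
We use Fej\'er's classical argument for sine series with convex coefficients. By \eqref{YZ},
\[
\kappa_m:=m\,o_mY_m(y)=\frac{2l^2}{\pi b}\,h(ml)\,R\Big(\frac yl,ml\Big).
\]
This sequence is summable, and $\Delta_n:=\kappa_n-2\kappa_{n+1}+\kappa_{n+2}>0$ by Lemma \ref{elem}(iv). Hence $\kappa_m=\sum_{n\ge m}(n+1-m)\Delta_n$. Exchanging the sums, we find for $t\in(0,\pi)$
\[
-H_y'(t)=\sum_{m\ge1}\kappa_m\sin(mt)=\sum_{n\ge1}\Delta_n\,\frac{(n+1)\sin t-\sin((n+1)t)}{4\sin^2(t/2)}>0 .
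\]
Thus $H_y(t)$ is a strictly increasing function of $\cos t$. The last claim follows from \eqref{vH}, because $\cos(x-\xi)>\cos(x+\xi)$ for $x,\xi\in(0,\pi)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sobolev}]
We have $\Phi(x,l)=\frac12[H_l(0)-H_l(2x)]$. By Proposition \ref{kernel}, this function attains its maximum on $[0,\pi]$ only at $x=\pi/2$, where it equals $M$. Since $A$ is strictly decreasing, $\Phi(x,y)<\Phi(x,l)$ for $0<x<\pi$ and $|y|<l$. This proves the first claim.

Let $u$ be odd. Then $u(\xi,l)=(u,v_\xi)$, and
\begin{equation}\label{normv}
\|v_\xi\|^2=v_\xi(\xi,l)=\Phi(\xi,l).
\end{equation}
The Cauchy--Schwarz inequality gives \eqref{pointwise} on the long edges. This holds for plates of any width, and the expression \eqref{Phi} does not involve $l$. So, for $0<\eta<l$, we may apply it to the restriction of $u$ to the narrower plate $\Omega_\eta:=(0,\pi)\times(-\eta,\eta)$. As the energy density is nonnegative,
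\[
u(\xi,\pm\eta)^2\le\Phi(\xi,\eta)\,\|u\|^2_{H^2_*(\Omega_\eta)}\le\Phi(\xi,\eta)\,\|u\|^2 .
\]
Since $u(\xi,0)=0$, \eqref{pointwise} and \eqref{sharp} follow. If $u\not\equiv0$ gives equality in \eqref{sharp}, then $|u|$ attains its maximum at $P_\pm$. Hence $(u,V)^2=\|u\|^2\|V\|^2$, and $u$ is a multiple of $V$. The converse follows from Proposition \ref{series}.
\end{proof}

For $\theta\in[0,1]$ set $f_\theta:=\theta\delta_{P_+}-(1-\theta)\delta_{P_-}$. By Theorem \ref{sobolev}, $|V|<M$ except at $P_\pm$, where $V=\pm M$. Therefore, for $f\in\F$,
\begin{equation}\label{eqcase}
\langle f,V\rangle=M\quad\Longleftrightarrow\quad f=f_\theta\ \text{ for some }\theta\in[0,1].
\end{equation}
The next statement contains the conjecture of Antunes and Gazzola recalled in the introduction.

\begin{cor}\label{conj}
For all $f\in\F$ we have $\G^\infty_f\le2M$, with equality if and only if $f=\pm f_\theta$ for some $\theta\in[0,1]$. In particular, $(\xi,\eta)\mapsto\G^\infty_{T_{\xi,\eta}}$ attains its maximum over $\overline\Omega$ exactly at $P_+$ and $P_-$.
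\end{cor}

\begin{proof}
By \eqref{lin},
\begin{equation}\label{dual}
u_f(\xi,l)-u_f(\xi,-l)=2(u_f,v_\xi)=2\langle f,v_\xi\rangle .
\end{equation}
By \eqref{sharp} and \eqref{normv}, $\|v_\xi\|_\infty^2\le M\Phi(\xi,l)\le M^2$, and the last inequality is strict unless $\xi=\pi/2$. We conclude by \eqref{eqcase}.
\end{proof}

\subsection{Worst forces in Lebesgue spaces}

For $p>1$, a worst force in the unit ball of $L^p(\Omega)$ exists by \cite[Theorem 3.1]{BBGZ}. Proposition \ref{kernel} allows us to identify it.

\begin{thm}\label{Lp}
Let $1<p\le\infty$, let $q$ be the conjugate exponent and let $M_p:=\|V\|_{L^q(\Omega)}$. If $\|f\|_{L^p(\Omega)}\le1$, then $\G^\infty_f\le2M_p$. Equality holds if and only if
\[
f=\pm f^{(p)},\qquad\text{where}\quad f^{(p)}:=\big(|V|/M_p\big)^{q-1}\sgn y .
\]
In particular, for $p=\infty$ the only worst forces are $\pm\sgn y$.
\end{thm}

\begin{proof}
By Proposition \ref{kernel}, $V$ has the sign of $y$ in $\Omega$. In view of \eqref{dual} and of the equality case in H\"older's inequality, it suffices to prove that
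\begin{equation}\label{Lq}
\|v_\xi\|_{L^q(\Omega)}<\|V\|_{L^q(\Omega)}\qquad\forall\xi\in[0,\pi]\setminus\{\pi/2\}.
\end{equation}
Let $\mathbb T:=\mathbb R/2\pi\mathbb Z$. From \eqref{vH} and the oddness of $v_\xi$ in both variables,
\[
\int_\Omega|v_\xi|^q=2^{1-q}\int_0^lI_y(2\xi)\,dy,\qquad I_y(\vartheta):=\int_{\mathbb T}\big(H_y(t)-H_y(t+\vartheta)\big)_+^q\,dt .
\]
We now apply the usual layer cake argument of rearrangement theory, see \cite[Chapter 3]{LL}. Fix $y\in(0,l]$ and set
\[
J_\alpha:=\{t\in\mathbb T:H_y(t)>\alpha\},\qquad\mu_\vartheta(\alpha,\beta):=|J_\alpha\setminus(J_\beta-\vartheta)|.
\]
Then $I_y(\vartheta)=\int_{\mathbb R}\mu_\vartheta(\alpha,\alpha)\,d\alpha$ if $q=1$, while for $q>1$
\[
I_y(\vartheta)=q(q-1)\iint_{\beta<\alpha}(\alpha-\beta)^{q-2}\mu_\vartheta(\alpha,\beta)\,d\alpha\,d\beta .
\]
By Proposition \ref{kernel}, $J_\alpha$ is an arc centered at $0$ whose length is continuous in $\alpha$. Two arcs overlap least when their centers are antipodal, so $\mu_\vartheta\le\mu_\pi$. Suppose $\vartheta\ne\pi$ in $\mathbb T$. The inequality is strict at $\alpha=\beta=H_y(\pi/2)$, where both arcs are half circles, and hence also for nearby $(\alpha,\beta)$. Thus $I_y(\vartheta)<I_y(\pi)$, and \eqref{Lq} follows.
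\end{proof}

\section{The worst-case problem with obstacles}\label{obst}

\subsection{The optimal value}

Recall that $\Gamma=\gamma_++\gamma_-$ and that $M,N$ are given by \eqref{MN}. With $\lambda:=\min\{1,2M/\Gamma\}$, we define the force
\begin{equation}\label{fstar}
f^*:=\frac\lambda4\Big(\frac\Gamma M+\frac{\gamma_+-\gamma_-}N\Big)\delta_{P_+}-\frac\lambda4\Big(\frac\Gamma M-\frac{\gamma_+-\gamma_-}N\Big)\delta_{P_-}.
\end{equation}

\begin{thm}\label{main}
Let $l>0$, $\sigma\in(0,1)$ and $\gamma_\pm>0$.
\begin{itemize}
\item[(i)] The force $f^*$ belongs to $\F$. For every region $\OO$ and every $\psi\in\mathcal O$,
\[
\G^\infty_{f^*,\psi}=\min\{\Gamma,2M\}.
\]
\item[(ii)] Assume that $\OO$ is symmetric and contains either $L_+\cup L_-$ or the set $\{P\in\overline\Omega:2\Phi(P)>\Gamma\}$. Then $\G^\infty_{f,\psi^*}\le\min\{\Gamma,2M\}$ for all $f\in\F$. Hence $(f^*,\psi^*)$ is a saddle point of problem \eqref{minmax}, and
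\[
\G^\infty=\G^\infty_{\psi^*}=\G^\infty_{f^*,\psi^*}=\min\{\gamma_++\gamma_-,\,2M\}.
\]
\end{itemize}
\end{thm}

The set $\{2\Phi>\Gamma\}$ shrinks to $\{P_+,P_-\}$ as $\Gamma$ increases to $2M$. By (i), no other choice of the region $\OO$ gives a smaller value than those in (ii).

The proof rests on two propositions. The first says that symmetric obstacles never increase the worst gap. We use $u^e$ as a test function, as is done for even forces in \cite[Lemma 4.4]{BFG}.

\begin{prop}\label{upper}
Let $\psi\in\mathcal O$ be symmetric, $f\in\F$ and $u=u_{f,\psi}$. Then
\begin{equation}\label{chain}
\|u^o\|^2\le\langle f,u^o\rangle\le\|u^o\|_\infty\le M ,
\end{equation}
so that $\G^\infty_{f,\psi}\le2\|u^o\|_\infty\le2M$. If $\G^\infty_{f,\psi}=2M$, then $(f,u^o)=\pm(f_\theta,V)$ for some $\theta\in[0,1]$.
\end{prop}

\begin{proof}
The set $K_\psi$ is convex and invariant under the reflection in $y$, so $u^e\in K_\psi$. Taking $\varphi=u^e$ in \eqref{vi} gives the first inequality in \eqref{chain}. The second holds because $f\in\F$. By \eqref{sharp} we then have
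\[
\|u^o\|_\infty^2\le M\|u^o\|^2\le M\langle f,u^o\rangle\le M\|u^o\|_\infty ,
\]
which gives the third. If the maximal gap is $2M$, then $\|u^o\|_\infty=M$ and all these inequalities are equalities. Theorem \ref{sobolev} yields $u^o=\pm V$, and \eqref{eqcase} determines $f$.
\end{proof}

The second proposition concerns the functions
\[
U_\pm:=\frac12\Big(\frac WN\pm\frac VM\Big),
\]
which satisfy $U_\pm(P_\pm)=1$ and $U_\pm(P_\mp)=0$. Thus $U_+$ is the displacement of the plate pinned at $P_-$ and lifted to height one at $P_+$. Its load changes sign, so the positivity of the Green function \cite{BF2} does not determine the sign of $U_+$.

\begin{prop}\label{pinned}
We have $0\le U_\pm<1$ in $\overline\Omega\setminus\{P_\pm\}$.
\end{prop}

To prove this we first compare the normalized Fourier coefficients of $V$ and $W$.

\begin{lem}\label{dm}
For odd $m$ let $d_m:=o_m/M-e_m/N$. Then $d_3\ge d_5\ge\dots\ge0$ and $-d_1=d_3+d_5+\cdots$.
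\end{lem}

\begin{proof}
The identity follows from \eqref{MN}. Let $\omega_m:=\omega(ml)=e_m/o_m-1>0$ and $\bar\omega:=N/M-1>0$, so that
\[
Nd_m=o_m(\bar\omega-\omega_m).
\]
Since $zA$ is increasing, $m^2o_m$ is decreasing, and so $M\le\frac{\pi^2}8o_1$. Also $M\bar\omega=\sum_{m\text{ odd}}\omega_mo_m\ge\omega_1o_1$. Together with Lemma \ref{elem}(ii), this gives
\[
\omega_m\le\frac{\omega_1}m\le\frac{\pi^2}{8m}\,\bar\omega .
\]
For $m\ge3$ we have
\[
m\Big(1-\frac{m^2}{(m+2)^2}\Big)=\frac{4m(m+1)}{(m+2)^2}\ge\frac{48}{25}>\frac{\pi^2}8 .
\]
Therefore
\[
Nd_m\ge\bar\omega\,o_m\Big(1-\frac{\pi^2}{8m}\Big)\ge\bar\omega\,o_m\frac{m^2}{(m+2)^2}\ge\bar\omega\,o_{m+2}\ge\max\{Nd_{m+2},0\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{pinned}]
In this proof $m$ ranges over the odd positive integers. Put $t:=x-\pi/2\in[-\pi/2,\pi/2]$, so that $\sin(m\pi/2)\sin(mx)=\cos(mt)$. Fix $y\in[0,l]$. By Proposition \ref{series},
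\begin{equation}\label{split}
2U_-(x,y)=\frac1N\sum_m\alpha_m\cos(mt)-\sum_m\beta_m\cos(mt),
\end{equation}
where $\alpha_m:=e_m(Z_m(y)-Y_m(y))$ and $\beta_m:=d_mY_m(y)$. We show that both contributions are nonnegative.

The sequence $m^3e_m$ is positive and decreasing, since $B$ is increasing. By \eqref{YZ} and Lemma \ref{elem}(iii), $Z_m(y)-Y_m(y)$ is nonnegative and nonincreasing in $m$. Hence $0\le\alpha_m\le\alpha_1/m^3$. Since $|\cos(mt)|=|\sin(mx)|\le m\sin x=m\cos t$, we get
\[
\sum_m\alpha_m\cos(mt)\ge\alpha_1\Big(1-\sum_{m\ge3}\frac1{m^2}\Big)\cos t=\alpha_1\Big(2-\frac{\pi^2}8\Big)\cos t\ge0 .
\]

Again by \eqref{YZ} and Lemma \ref{elem}(iii), $Y_m(y)$ is nonnegative and nonincreasing in $m$. Lemma \ref{dm} then gives $\beta_3\ge\beta_5\ge\dots\ge0$ and
\[
-\beta_1=Y_1(y)\sum_{m\ge3}d_m\ge\sum_{m\ge3}\beta_m .
\]
As $\cos t\ge0$, it follows that
\begin{equation}\label{abel}
-\sum_m\beta_m\cos(mt)\ge\sum_{j\ge1}\beta_{2j+1}\big[\cos t-\cos((2j+1)t)\big].
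\end{equation}
The brackets vanish at $t=0$. For $t\neq0$ and $n\ge2$ their partial sums are
\[
\sum_{j=1}^{n-1}\big[\cos t-\cos((2j+1)t)\big]=n\cos t-\frac{\sin(2nt)}{2\sin t}\ge0,
\]
because $|\sin(2nt)|\le n|\sin(2t)|$. By Abel summation, the right-hand side of \eqref{abel} is nonnegative.

Thus $U_-\ge0$ for $y\ge0$, by \eqref{split}. In the same region $U_+=U_-+V/M\ge0$, by Proposition \ref{kernel}. Since $U_\pm(x,-y)=U_\mp(x,y)$, both functions are nonnegative in $\overline\Omega$. Finally, $W\le N$ because $0\le Z_m\le1$, and $\pm V<M$ outside $P_\pm$. Hence $U_\pm<1$ outside $P_\pm$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) For $s_\pm\ge0$, the function
\[
s_+U_+-s_-U_-=\frac{s_++s_-}{2M}\,V+\frac{s_+-s_-}{2N}\,W
\]
solves \eqref{lin} with the force
\begin{equation}\label{load}
\frac14\Big(\frac{s_++s_-}M+\frac{s_+-s_-}N\Big)\delta_{P_+}-\frac14\Big(\frac{s_++s_-}M-\frac{s_+-s_-}N\Big)\delta_{P_-}.
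\end{equation}
Both parentheses are nonnegative because $N>M$. So this force has norm $(s_++s_-)/(2M)$. Choosing $s_\pm=\lambda\gamma_\pm$, we see that $f^*\in\F$ and $u_{f^*}=\lambda(\gamma_+U_+-\gamma_-U_-)$. By Proposition \ref{pinned},
\[
u_{f^*}(P_-)=-\lambda\gamma_-\le u_{f^*}\le\lambda\gamma_+=u_{f^*}(P_+)\qquad\text{in }\overline\Omega .
\]
Hence $u_{f^*}\in K_\psi$ for every $\OO$ and every $\psi\in\mathcal O$. By \eqref{same}, $\G^\infty_{f^*,\psi}=\lambda\Gamma=\min\{\Gamma,2M\}$.

(ii) Let $f\in\F$ and $u=u_{f,\psi^*}$. The maximal gap is at most $2M$ by Proposition \ref{upper}. If $L_+\cup L_-\subseteq\OO$, the constraint shows that it is also at most $\Gamma$.

Suppose instead that $\{2\Phi>\Gamma\}\subseteq\OO$, and let $P$ be a maximum point of $|u^o|$. If $P\in\OO$, the constraints at $P$ and at its mirror image give $2\|u^o\|_\infty\le\Gamma$. If $P\notin\OO$, then \eqref{pointwise} and \eqref{chain} give
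\[
\|u^o\|_\infty^2\le\Phi(P)\|u^o\|^2\le\frac\Gamma2\,\|u^o\|_\infty .
\]
In both cases $\G^\infty_{f,\psi^*}\le2\|u^o\|_\infty\le\Gamma$.

Together with (i), this proves $\G^\infty_{f,\psi^*}\le\G^\infty_{f^*,\psi^*}=\G^\infty_{f^*,\psi}$ for all $f\in\F$ and $\psi\in\Psi$, and the theorem follows.
\end{proof}

\subsection{Qualitative properties of best obstacles and worst forces}

\subsubsection{Horizontal guides are necessary near midspan}

If $\Gamma\ge2M$, no obstacle reduces the worst gap, and every symmetric $\psi$ is optimal by Proposition \ref{upper}. If $\Gamma<2M$, the best obstacles are rigid near $P_\pm$.

\begin{thm}\label{flat}
Assume $\Gamma<2M$. There is $\varrho=\varrho(l,\sigma,\gamma_-,\gamma_+)>0$ with the following property. If a region $\OO$ and a pair $\psi\in\mathcal O$ satisfy $\G^\infty_\psi=\Gamma$, then $\OO$ contains the two segments $[\frac\pi2-\varrho,\frac\pi2+\varrho]\times\{-l,l\}$, and $\psi=\psi^*$ on both of them.
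\end{thm}

\begin{proof}
For $\varepsilon\in[0,1]$ let $u_\varepsilon:=(\gamma_++\varepsilon)U_+-\gamma_-U_-$. By \eqref{load}, it solves \eqref{lin} with a force $g_\varepsilon$ supported in $\{P_+,P_-\}$ and of norm $(\Gamma+\varepsilon)/(2M)$. By Proposition \ref{pinned},
\begin{equation}\label{ueps}
u_0\le u_\varepsilon\le u_0+\varepsilon,\qquad u_0(P_\pm)=\pm\gamma_\pm,\qquad-\gamma_-<u_0<\gamma_+\ \text{ in }\overline\Omega\setminus\{P_+,P_-\}.
\end{equation}
Local regularity for coercive forms, in the interior and up to a flat boundary \cite{Ag}, shows that $U_\pm$ are smooth in $\{(x,y)\in\overline\Omega:x\ne0,\frac\pi2,\pi\}$. There they are biharmonic, and on $L_\pm$ they satisfy the natural boundary conditions
\begin{equation}\label{bc}
u_{yy}+\sigma u_{xx}=0,\qquad u_{yyy}+(2-\sigma)u_{xxy}=0 .
\end{equation}

We translate the central part of $u_\varepsilon$ at a small cost in the load. Let
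\[
I:=[\tfrac\pi4,\tfrac\pi3]\cup[\tfrac{2\pi}3,\tfrac{3\pi}4],\qquad\Sigma:=I\times[-l,l].
\]
Let $\chi=\chi(x)$ be smooth, equal to $1$ in $[\frac\pi3,\frac{2\pi}3]$ and to $0$ outside $[\frac\pi4,\frac{3\pi}4]$. Let $\zeta$ be the cubic polynomial with $\zeta(\pm l)=\zeta''(-l)=0$ and $\zeta''(l)=1$. For $|\tau|\le\pi/12$ define
\[
D(x,y):=u_\varepsilon(x-\tau,y)-u_\varepsilon(x,y),\qquad E:=\sigma(2\chi'D_x+\chi''D),
\]
\[
\tilde u:=u_\varepsilon+\chi D-E(x,l)\zeta(y)-E(x,-l)\zeta(-y),
\]
where $\chi D$ and $E$ are extended by zero outside the support of $\chi$.

Then $\tilde u\in H^2_*(\Omega)$. It equals $u_\varepsilon(x-\tau,y)$ for $x\in[\frac\pi3,\frac{2\pi}3]$, and it equals $u_\varepsilon$ for $x\notin[\frac\pi4,\frac{3\pi}4]$. Near $\Sigma$ it is smooth and, by the choice of $E$ and $\zeta$, it satisfies the first condition in \eqref{bc} on $L_\pm$. Moreover
\begin{equation}\label{close}
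\|\tilde u-u_\varepsilon\|_{C^4(\Sigma)}\le c_1|\tau|,
\end{equation}
with $c_1$ independent of $\varepsilon$ and $\tau$. Splitting $\phi\in H^2_*(\Omega)$ by a partition of unity in $x$, and integrating by parts near $\Sigma$, we obtain
\[
(\tilde u,\phi)=\langle g_\varepsilon,\phi(\cdot+\tau,\cdot)\rangle+\int_\Sigma\phi\,\Delta^2\tilde u\,dxdy-\int_I\Big[\big(\tilde u_{yyy}+(2-\sigma)\tilde u_{xxy}\big)\phi\Big]_{y=-l}^{y=l}dx .
\]
The last two integrands vanish when $\tilde u$ is replaced by $u_\varepsilon$. By \eqref{close}, $\tilde u=u_{\tilde f}$ for a measure $\tilde f$ of norm at most $(\Gamma+\varepsilon)/(2M)+c_2|\tau|$, with $c_2$ independent of $\varepsilon$ and $\tau$.

Since $\Gamma<2M$, by \eqref{ueps} and \eqref{close} we can fix $\varrho,\varepsilon_0>0$ such that, for $|\tau|\le\varrho$ and $\varepsilon\le\varepsilon_0$,
\[
\tilde f\in\F,\qquad-\gamma_-<\tilde u(x,y)<\gamma_+\quad\text{whenever }x\notin(\tfrac\pi3,\tfrac{2\pi}3).
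\]
Fix such a $\tau$ and let $P:=(\frac\pi2+\tau,l)$. By \eqref{ueps}, $-\gamma_-\le\tilde u\le\gamma_++\varepsilon$ in $\overline\Omega$. Also, the set $\{\tilde u>\gamma_+\}$ lies in any given neighborhood of $P$ once $\varepsilon$ is small.

Suppose that $P\notin\OO$, or that $P\in\OO$ and $\psi_+(P)>\gamma_+$. Then $\tilde u\in K_\psi$ for small $\varepsilon>0$, and \eqref{same} gives
\[
\G^\infty_\psi\ge\tilde u(\tfrac\pi2+\tau,l)-\tilde u(\tfrac\pi2+\tau,-l)=\Gamma+\varepsilon,
\]
a contradiction. This proves the claim for $\psi_+$ on $L_+$. The other three cases follow from the symmetries $y\mapsto-y$ and $u\mapsto-u$. The latter exchanges $\gamma_+$ and $\gamma_-$, and we keep the smaller of the two values of $\varrho$.
\end{proof}

Theorems \ref{main} and \ref{flat} make precise the design suggestion of \cite[Section 4.2]{BFG}:
\begin{center}
\emph{obstacles can reduce the worst gap only if the total clearance $\gamma_++\gamma_-$ is below $2M$;\\
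in that case horizontal guides on the long edges are optimal,\\ and their central part cannot be removed or displaced.}
\end{center}

\subsubsection{Which obstacles reduce the worst gap}

The next criterion applies to any symmetric region, whether or not it meets the long edges.

\begin{thm}\label{useful}
Let $\OO$ be symmetric and $\gamma_+=\gamma_-=\gamma$. If $\psi=(-\psi_+,\psi_+)\in\mathcal O$ with $\psi_+$ even, then
\[
\G^\infty_\psi<2M\quad\Longleftrightarrow\quad\psi_+(P)<|V(P)|\ \text{ for some }P\in\OO .
\]
Moreover, $\G^\infty<2M$ if $\gamma<\max_{\OO}|V|$, and $\G^\infty=2M$ otherwise.
\end{thm}

\begin{proof}
By Proposition \ref{upper}, $\G^\infty_\psi\le2M$. If $|V|\le\psi_+$ in $\OO$, then $V\in K_\psi$, and the force $T_{\pi/2,l}$ produces the gap $2M$. Conversely, let $\G^\infty_\psi=2M$ and let $u$ be the displacement under a worst force. Proposition \ref{upper} gives $u^o=\pm V$, while $|u|\le\psi_+$ implies $|u^o|\le\psi_+$ in $\OO$. This proves the equivalence.

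If $\gamma<\max_{\OO}|V|$, we apply the equivalence to $\psi^*$. Otherwise $V\in K_\psi$ for all $\psi\in\mathcal O$, so $\G^\infty_\psi\ge2M$, with equality for $\psi^*$.
\end{proof}

\subsubsection{The role of symmetry}

For the free plate, odd forces suffice to reach the worst gap. With obstacles this can fail, and so can the bound of Proposition \ref{upper} if the obstacles are not symmetric.

\begin{prop}\label{examples}
Let $\OO$ be symmetric and contain $L_+\cup L_-$.
\begin{itemize}
\item[(i)] If $\Gamma\ge2M$ and $\min\{\gamma_-,\gamma_+\}<M$, then no odd force is a worst force for $\psi^*$.
\item[(ii)] If $\gamma_+<N-M$, then $\G^\infty_\psi>2M$ for some $\psi\in\mathcal O$.
\end{itemize}
\end{prop}

\begin{proof}
(i) By Theorem \ref{main}, $\G^\infty_{\psi^*}=2M$. Suppose that $f$ is an odd worst force and let $u=u_{f,\psi^*}$. By Proposition \ref{upper}, $(f,u^o)=\pm(T_{\pi/2,l},V)$. Taking $\varphi=0$ in \eqref{vi} gives
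\[
\|u^e\|^2+M=\|u\|^2\le\langle f,u\rangle=M.
\]
Thus $u=\pm V$. This function takes both values $M$ and $-M$ on $\OO$, so it is not in $K_{\psi^*}$, a contradiction.

(ii) Let $s:=(N-M-\gamma_+)/(N+M)>0$ and $u:=W+V-s(W-V)$. Then $u$ solves \eqref{lin} with the force $\delta_{P_+}-s\delta_{P_-}$, and $u(P_-)=\gamma_+$. Take $\psi_+:=\max\{u,\gamma_+\}$ and $\psi_-:=\min\{u,-\gamma_-\}$. Then $u\in K_\psi$, and every $\varphi\in K_\psi$ satisfies $\varphi(P_-)\le u(P_-)$. Hence $u$ solves \eqref{vi} with $f=\delta_{P_+}$. Its gap at $x=\pi/2$ is $2(1+s)M$.
\end{proof}

\subsubsection{Odd forces in Lebesgue spaces}

We end with the counterpart of \cite[Corollary 4.12]{BFG} for distributed loads.

\begin{cor}
Let $\OO=L_+\cup L_-$, $\gamma_+=\gamma_-=\gamma$ and $1<p\le\infty$. Then
\[
\min_{\psi\in\Psi}\ \sup\big\{\G^\infty_{f,\psi}:\ f\text{ odd},\ \|f\|_{L^p(\Omega)}\le1\big\}=2\min\{\gamma,M_p\},
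\]
and the minimum is attained at $\psi^*$.
\end{cor}

\begin{proof}
If $f$ is odd, then so is $u_f$, and $\max_{\OO}|u_f|=\G^\infty_f/2$. For $f=\min\{1,\gamma/M_p\}f^{(p)}$, Theorem \ref{Lp} and \eqref{same} give $\G^\infty_{f,\psi}=2\min\{\gamma,M_p\}$ for every $\psi\in\Psi$. On the other hand, $\G^\infty_{f,\psi^*}\le2\gamma$ for every $f$. If $\gamma\ge M_p$, then $u_f\in K_{\psi^*}$ for every odd $f$ with $\|f\|_{L^p(\Omega)}\le1$, so that $\G^\infty_{f,\psi^*}=\G^\infty_f\le2M_p$.
\end{proof}

\end{document}
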